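# A Short Proof of Last Iterate Convergence of Popov Method for Non-monotone Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the stochastic Popov method for constrained variational inequalities whose operator may be non-monotone and discontinuous, and whose solution may not be unique. The main theorem of Vankov, Nedić and Sankar (2023) treats $p$-quasi sharp operators of linear growth. It states that the iterates converge almost surely to a solution, have bounded second moments, and converge in mean square if the solution set is bounded. We prove the whole theorem in about a page. With a suitable potential, the Popov method satisfies the one-step inequality of the ordinary stochastic projection method, and this is seen by adding three elementary inequalities. The rest needs only Doob's theorem on square-integrable martingales and dominated convergence. The proof also shows that mean-square convergence does not require a bounded solution set.

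## 1 Introduction

Variational inequalities (VIs) give a common formulation of constrained minimization, min-max problems and games. In learning applications the operator is available only through samples and is seldom monotone. One then asks when the last iterate of a stochastic method converges to a solution.

The classical alternatives to the projection method are the extragradient method of Korpelevich [1976] and the method of Popov [1980], which evaluates the operator once per iteration. Vankov et al. [2023] introduced *$p$-quasi sharp* operators and analyzed the stochastic Popov method for them under *linear growth*. Their main result, Theorem 3.3 of that paper, gives almost sure (*a.s.*) convergence to a solution for every $p>0$.

They identify the construction of an almost supermartingale as a key difficulty. Their construction starts from the traditional estimate for the Popov method, which isolates the difference of two consecutive operator values. For a Lipschitz operator that difference is small. Under linear growth it need not be, so it has to be split again, and terms from the previous iteration have to be carried along. We never form the difference. We use only that the two iterates of the method are at most one step apart.

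### 1.1 Our contributions

Table 1 compares the two proofs.

- We measure progress by the squared distance to a solution plus the squared gap between the two *current* iterates. This potential satisfies a recursion that involves a single sample, holds for all stepsizes, and has a three-line proof (Lemma 3.1).
- From this recursion we derive all three parts of the theorem under its original hypotheses (Theorem 3.3). We do not use the Robbins–Siegmund theorem, a quasi-Fejér convergence theorem, or a countable dense set of solutions.
- The bound that confines each sample path turns out to be integrable. Mean-square convergence follows at once, even for an unbounded solution set. This also closes a gap in the original proof of that part (see Section 3.1).

| | Vankov et al. [2023] | This paper |
|---|---|---|
| Added to $\lVert u_k-u^*\rVert^2$ | $\lVert u_k-h_{k-1}\rVert^2+6\alpha_k^2\lVert e_{k-1}\rVert^2$ | $\lVert h_k-u_k\rVert^2$ |
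| Derivation of the recursion | two lemmas, then regrouping | sum of three inequalities |
| Samples in one step | two | one |
| Properties of the projection | three | nonexpansiveness only |
| Range of the recursion | once $72C^2\alpha_k^2\le 1/2$ | all $k\ge0$ |
| Tools besides dominated convergence | Robbins–Siegmund theorem and its deterministic form | Doob's $L^2$ theorem |
| Mean-square convergence | bounded $U^*$ | bounded or unbounded $U^*$ |

*Table 1: The two proofs, in the notation of Section 2.*

### 1.2 Related Work

Convergence proofs for stochastic approximation under growth conditions have long rested on supermartingales [Gladyshev, 1965; Robbins and Siegmund, 1971]. Our second-moment estimate is the usual one from this literature. When solutions are not unique, a single null set must serve for all of them. Combettes and Pesquet [2015, Proposition 2.3] arrange this by separability. More recently, Pischke and Powell [2026] obtained convergence in mean and *a.s.* under abstract regularity conditions, using measurable selections. Both results take a quasi-Fejér inequality as a hypothesis.

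For Lipschitz operators, the stochastic Popov method was studied by Hsieh et al. [2019] and Choudhury et al. [2023]. Adding a correction term to the squared distance is standard in such analyses. Later, Vankov et al. [2025] proved *a.s.* convergence of clipped projection and extragradient methods under $p$-quasi sharpness, leaving the clipped Popov method for future work. Yoon and Loizou [2026] proved *a.s.* convergence of the same-sample extragradient method under Lipschitz and quasi-strict monotonicity assumptions. We know of no proof of the theorem considered here other than the original one.

We borrow two ideas. The first is to regard an algorithm as a stochastic gradient method whose oracle is queried at a nearby point, as in the perturbed iterate analysis of Mania et al. [2017]. The second is to show that three noise series converge and then to argue on a fixed sample path. This follows Atchadé et al. [2017, Lemma 1 and Theorem 2], who treat proximal gradient methods for convex minimization. What we add is Lemma 3.1, which makes these ideas apply directly, and the observation that the same series dominate the iterates. None of the results reviewed here is invoked in our proof.

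Section 2 sets out the problem and the assumptions. Section 3 states the results, and Section 4 discusses their scope. The complete proof of the theorem is in Appendix B.

## 2 Variational Inequality Problem

Let $U\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $F(u)=\mathbb E[\Phi(u,\xi)]$ for $u\in U$, where $\xi$ is a random vector and $\Phi$ is a measurable map into $\mathbb R^m$. The problem is to find a point of

$$U^*=\{u^*\in U \mid \langle F(u^*),u-u^*\rangle\ge0\ \text{ for all } u\in U\}.$$

As in Vankov et al. [2023], the set $U^*$ is taken to be nonempty and closed throughout. Neither continuity nor monotonicity of $F$ is required.

Let $P_U$ be the Euclidean projection on $U$. Given deterministic stepsizes $\alpha_k>0$ and samples $\xi_k$ of $\xi$, the stochastic Popov method computes, for $k\ge0$,

$$g_k=\Phi(h_k,\xi_k),\qquad u_{k+1}=P_U(u_k-\alpha_kg_k),\qquad h_{k+1}=P_U(u_{k+1}-\alpha_{k+1}g_k). \tag{1}$$

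The initial points $u_0,h_0\in U$ may be deterministic, or random with finite second moments. We write $e_k=g_k-F(h_k)$ for the sampling error and $\mathcal F_{k-1}=\sigma(u_0,h_0,\xi_0,\dots,\xi_{k-1})$ for the history. Thus $u_k$ and $h_k$ are $\mathcal F_{k-1}$-measurable.

**Assumption 2.1** (sampling). There is $\sigma>0$ such that $\mathbb E[e_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|e_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2$ for all $k\ge0$.

**Assumption 2.2** (linear growth). There are $C,D\ge0$ such that $\|F(u)\|\le C\|u\|+D$ for all $u\in U$.

**Assumption 2.3** ($p$-quasi sharpness). There are $p,\mu>0$ such that

$$\langle F(u),u-u^*\rangle\ge\mu\,\mathrm{dist}^p(u,U^*)\qquad\text{for all } u\in U,\ u^*\in U^*.$$

Vankov et al. [2023] display Assumption 2.1 with conditioning on $h_k$, and use it in their proof with conditioning on $\mathcal F_{k-1}$. The two forms agree when each sample is drawn independently of the past. Appendix A shows that the theorem would be false for arbitrarily dependent samples with conditioning on $h_k$ alone. We therefore state the form that their proof uses.

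## 3 Last Iterate Convergence Analysis

The analysis rests on one inequality, which requires nothing of the operator, the noise or the size of the steps. For $y\in U$ and $k\ge 0$, define

$$V_k(y)=\|u_k-y\|^2+\|h_k-u_k\|^2,\qquad \beta_k=2\alpha_k^2+\alpha_{k+1}^2.$$

**Lemma 3.1.** *On every sample path of method (1), for all $y\in U$ and $k\ge0$,*

$$V_{k+1}(y)\le V_k(y)-2\alpha_k\langle g_k,h_k-y\rangle+\beta_k\|g_k\|^2. \tag{2}$$

The proof is in Appendix B.1. Relation (2) has the form of the basic inequality for the projection method. Its inner product is taken at $h_k$, the point where the operator is sampled, so Assumptions 2.1 and 2.3 apply to it directly.

### 3.1 Almost Sure and in-Expectation Convergence

The stepsizes obey the Robbins–Monro conditions and need not be monotone.

**Assumption 3.2.** $\sum_{k=0}^\infty\alpha_k=\infty$ and $\sum_{k=0}^\infty\alpha_k^2<\infty$.

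The next result is Theorem 3.3 of Vankov et al. [2023], with the hypothesis that $U^*$ is bounded removed from part (c).

**Theorem 3.3.** *Under Assumptions 2.1, 2.2, 2.3 and 3.2, the iterates of method (1) have the following properties.*

*(a) There is a random vector $\bar u$ such that, almost surely, $\bar u\in U^*$, $u_k\to\bar u$ and $h_k\to\bar u$.*

*(b) $\sup_k\mathbb E[\|u_k\|^2]<\infty$ and $\sup_k\mathbb E[\|h_k\|^2]<\infty$.*

*(c) $\mathbb E[\|u_k-\bar u\|^2]\to0$ and $\mathbb E[\|h_k-\bar u\|^2]\to0$.*

The proof is in Appendix B.2. Taking expectations in (2) gives part (b), which in turn makes the noise terms of (2) form convergent series. Summing (2) from $k=0$ then bounds the whole trajectory by an integrable random variable and produces a cluster point in $U^*$. Summing it from a late index, with $y$ equal to that cluster point, gives part (a). Part (c) follows by dominated convergence.

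This route also settles two points in Appendix B.3 of Vankov et al. [2023]. In part (a) there, a statement proved *a.s.* for each fixed solution is applied to the random solution $\bar u$, which needs an additional, standard separability argument. Our null set does not depend on the solution. In part (c) there, dominated convergence is applied with the majorant $2\|u_k\|^2+2\max_{u^*\in U^*}\|u^*\|^2$, which depends on $k$. Almost sure convergence and bounded second moments do not by themselves give mean-square convergence, as $\sqrt k\,\mathbf 1_{(0,1/k)}$ on $(0,1)$ shows. Relation (9) below supplies a majorant independent of $k$.

The proof uses very little about the update of $h_k$, so it covers other methods too (see Appendix B.3).

**Corollary 3.4.** *Theorem 3.3 remains true if, in (1), $h_{k+1}$ is any $\mathcal F_k$-measurable point of $U$ with $\|h_{k+1}-u_{k+1}\|\le\alpha_{k+1}\|g_k\|$. In particular, it holds for the stochastic projection method, where $h_k=u_k$.*

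## 4 Discussion

With square-summable stepsizes, the extrapolation in the Popov method costs only a summable term in the inequality for the projection method. This gives the main theorem of Vankov et al. [2023] for all $p>0$, and mean-square convergence for unbounded solution sets as well.

We have not revisited the separate rate theorems of that paper. Lemma 3.1 ignores the cancellation between consecutive operator values. That cancellation gives the Popov method its better dependence on the condition number for Lipschitz operators, and the traditional estimate remains the appropriate tool for such rates.

## Appendix A. On the Sampling Assumption

This example only explains the form of Assumption 2.1. It is not used in the proof of Theorem 3.3.

Take $U=\mathbb R^2=\mathbb C$ and $\Phi(u,\xi)=\xi$, with $\xi$ uniform on the unit circle. Then $F=0$ and $U^*=U$, so Assumptions 2.2 and 2.3 hold. Let $\alpha_k=1/(k+1)$ and $u_0=h_0=0$. Draw $\xi_0$ uniformly, draw an independent uniform sign $s\in\{-1,1\}$, and put $\xi_k=\mathrm i s\,h_k/|h_k|$ for $k\ge1$.

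These samples are well defined. Indeed, $|u_1|=1$, and for $k\ge1$ the relations $\xi_k\perp h_k$ and $|u_k-h_k|=\alpha_k$ give $|u_{k+1}|^2\ge|u_k|^2-\alpha_k^2$. By induction, $|u_k|^2\ge2-\pi^2/6>1/3$ and $|h_k|\ge1/\sqrt3-1/2>0$ for all $k\ge1$.

A second induction shows that $h_k/\xi_0$ depends only on $s$ and is conjugated when $s$ changes sign. Given $s$, the point $h_k$, $k\ge1$, is therefore uniform on a circle about the origin whose radius does not depend on $s$. So $h_k$ is independent of $s$. Hence each $\xi_k=e_k$ has the law of $\xi$, with $\mathbb E[e_k\mid h_k]=0$ and $|e_k|=1$.

Nevertheless, part (a) fails on every sample path. If $h_k$ converged, then $\xi_k$ would converge to a unit vector, and $u_n=-\sum_{k<n}\alpha_k\xi_k$ would be unbounded.

## Appendix B. Almost Sure and in-Expectation Convergence

Besides dominated convergence, we use two textbook facts. The first is nonexpansiveness of the projection, in the form

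$$\|P_U(v)-y\|\le\|v-y\|\qquad\text{for all } v\in\mathbb R^m,\ y\in U. \tag{3}$$

The second is the $L^2$ martingale convergence theorem with its maximal inequality [Williams, 1991, Sections 12.1 and 14.11], applied to each coordinate.

**Theorem B.1** (Doob). *Let $d_k$ be $\mathcal F_k$-measurable random vectors with $\mathbb E[d_k\mid\mathcal F_{k-1}]=0$ and $\sum_k\mathbb E[\|d_k\|^2]<\infty$. Then $\sum_kd_k$ converges a.s., and $\mathbb E\big[\sup_n\|\sum_{k<n}d_k\|^2\big]<\infty$.*

### B.1 Proof of Lemma 3.1

Add the three inequalities

$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-2\alpha_k\langle g_k,u_k-y\rangle+\alpha_k^2\|g_k\|^2, \tag{4}$$

$$\|h_{k+1}-u_{k+1}\|^2\le\alpha_{k+1}^2\|g_k\|^2, \tag{5}$$

$$0\le\|h_k-u_k\|^2-2\alpha_k\langle g_k,h_k-u_k\rangle+\alpha_k^2\|g_k\|^2. \tag{6}$$

Here (4) and (5) are instances of (3), since $y,u_{k+1}\in U$. The right side of (6) equals $\|h_k-u_k-\alpha_kg_k\|^2$. ∎

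### B.2 Proof of Theorem 3.3

Translate the coordinates so that $0\in U^*$, which changes only the constant $D$. Write $V_k=V_k(0)$, so that $\|u_k\|^2\le V_k$ and $\|h_k\|^2\le2V_k$. Substitute $g_k=F(h_k)+e_k$ in the inner product of (2) and apply Assumption 2.3. On every sample path, for all $y\in U^*$ and $k\ge0$, this gives

$$V_{k+1}(y)+2\mu\alpha_k\,\mathrm{dist}^p(h_k,U^*)\le V_k(y)+r_k(y), \tag{7}$$

where

$$r_k(y)=\beta_k\|g_k\|^2-2\alpha_k\langle e_k,h_k\rangle+2\langle\alpha_ke_k,y\rangle.$$

**(b)** Suppose that $\mathbb E[V_k]<\infty$, as is the case for $k=0$. Then $\langle e_k,h_k\rangle$ is integrable and has mean zero. Since $\|g_k\|\le C\|h_k\|+D+\|e_k\|$, we also have $\mathbb E[\|g_k\|^2]\le c\,(1+\mathbb E[V_k])$ with $c=6C^2+3D^2+3\sigma^2$. Taking expectations in (7) with $y=0$ yields

$$1+\mathbb E[V_{k+1}]\le(1+c\beta_k)(1+\mathbb E[V_k]).$$

By induction, $1+\mathbb E[V_k]\le B:=(1+\mathbb E[V_0])\exp\big(c\sum_j\beta_j\big)$ for all $k$. The constant $B$ is finite by Assumption 3.2, which proves (b).

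**(a)** Consider the three series

$$\sum_k\beta_k\|g_k\|^2,\qquad\sum_k\alpha_k\langle e_k,h_k\rangle,\qquad\sum_k\alpha_ke_k. \tag{8}$$

The first has nonnegative terms and expectation at most $cB\sum_k\beta_k<\infty$. By Assumption 2.1, the terms of the other two are martingale differences, with second moments at most $2B\sigma^2\alpha_k^2$ and $\sigma^2\alpha_k^2$ respectively, so Theorem B.1 applies to them. Hence all three series converge *a.s.*, and the norms of their partial sums have integrable suprema. Summing (7) with $y=0$ now gives, for all $n\ge0$,

$$V_n+2\mu\sum_{k<n}\alpha_k\,\mathrm{dist}^p(h_k,U^*)\le W:=V_0+\sup_{N\ge0}\sum_{k<N}r_k(0),\qquad \mathbb E[W]<\infty. \tag{9}$$

Fix a sample path on which the series (8) converge. On this path $\sum_kr_k(y)$ converges for *every* $y$, so $W$ is finite. Also $h_k-u_k\to0$, by (5) and the convergence of the first series.

By (9), the sequence $\{h_k\}$ is bounded, and $\liminf_k\mathrm{dist}(h_k,U^*)=0$ because $\sum_k\alpha_k=\infty$. Since $U^*$ is closed, some subsequence $\{h_{k_i}\}$ converges to a point $\bar u\in U^*$. Then $V_{k_i}(\bar u)\to0$. Summing (7) with $y=\bar u$ from $k_i$ onward gives

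$$\limsup_{n\to\infty}V_n(\bar u)\le V_{k_i}(\bar u)+\sum_{k\ge k_i}r_k(\bar u).$$

Both terms on the right tend to $0$ as $i\to\infty$. Thus $V_n(\bar u)\to0$, that is, $u_n\to\bar u$ and $h_n\to\bar u$. As the *a.s.* limit of $u_n$, the point $\bar u$ is a random vector.

**(c)** By (9), almost surely $\|u_k\|^2\le W$ and $\|h_k\|^2\le2W$ for all $k$, and hence $\|\bar u\|^2\le W$. So $\|u_k-\bar u\|^2$ and $\|h_k-\bar u\|^2$ are bounded by the integrable variable $6W$. They tend to $0$ *a.s.* by (a), and dominated convergence gives (c). ∎

### B.3 Proof of Corollary 3.4

In B.1 and B.2, the formula for $h_{k+1}$ was used only through (5) and the fact that $h_{k+1}$ is an $\mathcal F_k$-measurable point of $U$. These are the hypotheses of the corollary. ∎
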